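# On the Limits of Pre-Training and Gradient Exchange in Personalized P2P ML

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the P3 algorithm of Basmadjian et al., each device first trains alone and then exchanges stochastic gradients with its neighbors. Its authors argue that collaboration stops helping after a critical amount of pre-training. We determine how well algorithms of this form can perform. We consider smooth convex losses, unbiased gradients of variance at most $\nu^2$, and synchronous protocols whose models have second moments bounded independently of the dimension. Each of $n$ peers computes $T$ gradients, the first $E$ in isolation, and $T\to\infty$ with $E/T$ fixed.

Suppose first that neighbors may exchange their pre-trained models once. For every graph and every compact convex similarity class, the minimax average excess loss is then $(\nu\Lambda+o(1))/\sqrt T$, where $\Lambda$ is the value of an explicit convex program. For peers with a common minimizer on a vertex-transitive graph $G$, the network is worth $E+\frac{n}{\vartheta(G)}(T-E)$ local gradients, where $\vartheta$ is the Lovász number.

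Without this exchange, the loss grows by a factor of at most $\sqrt2$, and that factor is optimal. On the complete graph, even with identically distributed data, the network is then worth only $\max\{T,n(T-E)\}$ gradients, up to a factor that tends to one as $n$ grows. On large complete graphs, the critical step therefore lies at $E=T-T/n$.

**CCS CONCEPTS:** Computing methodologies → Machine learning.

**KEYWORDS:** Personalized learning, gradient exchange, pre-training, minimax lower bounds, Lovász number.

## 1 INTRODUCTION

Peer-to-peer (P2P) learning lets mobile devices train personal models without a server. Every gradient costs battery charge, so collaboration is worthwhile to the extent that it reduces the number of gradients each device must compute.

The P3 algorithm [1] has two distinctive features. Peers begin with a silent phase of local training. Afterwards, they send only gradients, each evaluated at the sender's own model. The analysis in [1] bounds the gradient norm independently of the graph and suggests that long pre-training makes collaboration useless. It does not quantify the gain from collaboration.

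This leaves a concrete question. Given $T$ gradients per device, of which $E$ go to pre-training, how much could better weights, filters or aggregation rules achieve?

We study this question for smooth convex losses and dimension-free protocols (Section 2.2). All results concern the worst-case leading term as $T\to\infty$. Our contributions are the following.

- We find the exact minimax constant for every graph, every compact convex similarity class and every rational pre-training fraction, when neighbors may exchange their pre-trained models once. We call this exchange a *handshake*. When $E=0$, no handshake is needed.
- We show that forbidding the handshake costs at most a factor $\sqrt2$ in the loss, and that no smaller factor holds on all graphs.
- We locate the critical step on large complete graphs. Without a handshake, it is asymptotically optimal to discard either the pre-training or the collaboration.

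For peers with a common minimizer, the table gives the number of gradients an isolated peer would need to match the best protocol. Here $S=n/\vartheta(G)$.

| Network | Gradients only | With a handshake |
|---|---|---|
| Complete | $(1+o_n(1))\max\{T,n(T-E)\}$ | $E+n(T-E)$ |
| Vertex-transitive | between $\max\{T,S(T-E)\}$ and $E+S(T-E)$ | $E+S(T-E)$ |
| Erdős–Rényi, fixed density in $(0,1)$, with high probability | $\Theta(E+\sqrt n\,(T-E))$ | $\Theta(E+\sqrt n\,(T-E))$ |

Section 2 defines the model. Section 3 gives the algorithm and the general theorem, and Section 4 describes the lower-bound method. Section 5 treats particular networks and the critical step. Sections 6 and 7 discuss earlier work and open questions. The proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 Problem Setting

The peers $1,\dots,n$ are the vertices of a known undirected graph $G$. We write $\mathcal N[i]$ for peer $i$ together with its neighbors. Peer $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$ with a minimizer $\theta_i$, which need not be unique. The origin is the common initial model.

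A *similarity class* is a known, nonempty, compact convex set $\mathcal K$ of positive semidefinite $n\times n$ matrices. It constrains the Gram matrix $(\langle\theta_i,\theta_j\rangle)_{i,j}$. Two examples, with $D>0$, are:

- $\mathcal K_D$: all $\theta_i$ equal one vector $\theta$ with $\|\theta\|\le D$.
- $\mathcal K_{D,r}$: all $\theta_i$ lie within distance $r$ of such a vector.

Convexity of the second class follows by taking weighted direct sums of configurations.

### 2.2 Two-Phase P2P Learning

Fix a rational $\varphi\in[0,1)$. We consider horizons $T$ for which $E=\varphi T$ is an integer. In round $t$, each peer chooses a model $w_i^t$ and computes a stochastic gradient $v_i^t$ there. After round $T$ it outputs $w_i^{T+1}$.

- In a **gradient-only protocol**, nothing is sent in rounds $t\le E$. In each later round, $v_i^t$ is delivered to the neighbors of $i$.
- In a **handshake protocol**, each peer also sends its neighbors one arbitrary message just after round $E$. The message depends only on that peer's pre-training.

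A peer's choices may be any measurable functions of its own past gradients, the messages it has received, and a shared random seed.

A protocol is specified for all dimensions $d$. We require it to be **dimension-free**: for each $T$, the moments $\mathbb E\|w_i^t\|^2$, $t\le T+1$, are bounded uniformly over dimensions and instances. The bound may be arbitrarily large. Synchronous P3 is such a gradient-only protocol when its filter threshold, self-weight and step sizes do not depend on $d$.

The *excess loss* of a protocol is
$$\frac1n\sum_{i=1}^n\mathbb E\big[F_i(w_i^{T+1})-F_i(\theta_i)\big].$$

## 3 WEIGHTED P3 AND ITS THEORETICAL GUARANTEES

### 3.1 Weighted P3

Set $\varphi_1=\varphi$ and $\varphi_2=1-\varphi$. A *slot* is a pair $u=(i,s)$ of a peer $i$ and a phase $s\in\{1,2\}$. When $\varphi=0$, everything indexed by phase 1 is omitted. Two distinct slots $(i,s)$ and $(j,s')$ are *linked* if $j\in\mathcal N[i]$ and at least one of $s,s'$ equals 2.

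The algorithm takes two parameters:

- positive weights $\lambda_u$ with $\sum_s\lambda_{(i,s)}=1$ for each $i$;
- a positive semidefinite matrix $W$, indexed by slots, that vanishes outside the diagonal and the linked pairs.

Let $W^0$ be $W$ with its entries between different phases set to zero. The handshake version uses $(\widetilde W,\kappa)=(W,1)$. The gradient-only version uses $(\widetilde W,\kappa)=(2W^0,1/\sqrt2)$.

> **Weighted P3.** Set $c_s=\kappa/(\nu\sqrt{\varphi_sT})$, and $z_u=0$ for all slots.
> In round $t$ of phase $s$, all peers $i$ execute the following steps in parallel, with $u=(i,s)$.
> 1. Set $w_i^t=-\dfrac{\sqrt{\varphi_s}}{\lambda_u}\sum_{u'}\widetilde W_{uu'}z_{u'}$.
> 2. Compute $v_i^t$, and broadcast it if $s=2$.
> 3. Set $z_u\leftarrow z_u+c_sv_i^t$.
>
> Peer $i$ outputs $\sum_s\lambda_{(i,s)}\bar w_{i,s}$, where $\bar w_{i,s}$ is its average model during phase $s$.

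*3.1.1 Local Training Phase.* Slots of phase 1 are not linked to each other, and the variables of phase 2 are still zero. Each peer therefore runs plain SGD.

*3.1.2 Collaborative Training Phase.* In the handshake version, peer $j$ sends $z_{(j,1)}$, which is proportional to its pre-trained model. The gradient-only version restarts from the origin. In both versions, peers track their neighbors' variables $z_{(j,2)}$ from the broadcasts.

### 3.2 Theoretical Guarantees

*3.2.1 Assumptions.* Fix $L,\nu>0$.

**Assumption 1.** Each $F_i$ is convex and $L$-smooth.

**Assumption 2.** Given the past, the gradients of a round are independent, with $\mathbb E v_i^t=\nabla F_i(w_i^t)$ and $\mathbb E\|v_i^t-\nabla F_i(w_i^t)\|^2\le\nu^2$.

**Assumption 3.** The Gram matrix of $\theta_1,\dots,\theta_n$ belongs to $\mathcal K$.

Let $R_T^{\rm grad}$ and $R_T^{\rm hs}$ be the minimax excess losses of dimension-free gradient-only and handshake protocols. The worst case ranges over all dimensions and all instances satisfying these assumptions.

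*3.2.2 Convergence Analysis.* Define
$$\Lambda=\Lambda(G,\mathcal K,\varphi)=\max\ \frac1n\sum_{i=1}^n\min_s\frac{\langle a_{(i,s)},\theta_i\rangle}{\sqrt{\varphi_s}}.\tag{1}$$
The maximum is over vectors $\theta_i$ with Gram matrix in $\mathcal K$ and unit vectors $a_u$ that are orthogonal on linked pairs, in any dimension. In terms of the joint Gram matrix, (1) maximizes a concave function over a compact convex set.

Write $Q_W(a)=\sum_{u,u'}W_{uu'}\langle a_u,a_{u'}\rangle$. Parameters $(\lambda,W)$ as in Section 3.1 form a *certificate of value $\Lambda'$* if
$$\sum_{u=(i,s)}\frac{\lambda_u}{\sqrt{\varphi_s}}\langle a_u,\theta_i\rangle\le n\Lambda'+\tfrac12\big(Q_W(a)-\operatorname{tr}W\big)\tag{2}$$
holds for *arbitrary* vectors $a_u$ and all $\theta_i$ satisfying Assumption 3.

**Lemma 1.** *Every certificate has value at least $\Lambda$. For each $\varepsilon>0$, there is a certificate of value $\Lambda+\varepsilon$.*

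A certificate translates directly into a guarantee for the algorithm.

**Lemma 2.** *Under Assumptions 1–3, Weighted P3 with a certificate of value $\Lambda'$ is dimension-free. Its excess loss is at most*
$$\frac{\nu\Lambda'}{\kappa\sqrt T-L\|W\|/(\nu\min_u\lambda_u)}$$
*whenever the denominator is positive.*

Our main theorem shows that the resulting constant is optimal.

**Theorem 1 (minimax loss).** *Under Assumptions 1–3, for every $G$, $\mathcal K$ and rational $\varphi\in[0,1)$,*
$$\lim_{T\to\infty}\sqrt T\,R_T^{\rm hs}=\nu\Lambda,$$
$$\nu\Lambda\le\liminf_{T\to\infty}\sqrt T\,R_T^{\rm grad}\le\limsup_{T\to\infty}\sqrt T\,R_T^{\rm grad}\le\sqrt2\,\nu\Lambda.$$
*If $\varphi=0$, then $\sqrt T\,R_T^{\rm grad}\to\nu\Lambda$ as well.*

**Remark 1.** The critical step cannot be read off the non-convex bound of [1]. In the notation of that paper, with $\rho\ge0$, its Assumptions 2 and 3 give $(\rho^2-N)\|\nabla F\|^2\le M$. Its hypothesis $V<1$ gives $\rho^2-N>(1-V)/2>0$. Every point therefore already satisfies its target $\|\nabla F\|^2\le U/(1-V)$. This is why we compare excess losses at equal budgets.

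## 4 LOWER-BOUND METHODOLOGY

A peer can move its model in order to signal through its gradients, or to replay what it learned in pre-training. The lower bounds must allow for both. We use losses whose stochastic gradients take finitely many values, so that all such strategies can be covered by one union bound.

### 4.1 Hard Losses

Fix an integer $J$ and reals $K,\eta>0$. Give peer $i$ orthonormal *directions* $e_{i1},\dots,e_{iJ}$, a margin $g_i\ge0$ and offsets $o_k\in[0,3\eta]$. A sample consists of independent variables $B\sim\mathrm{Bernoulli}(K/T)$ and $\xi_1,\dots,\xi_J\sim\mathrm{Uniform}[0,1]$. Define
$$\ell_i(w)=\nu\sqrt{T/K}\;B\,\max\Big\{0,\ \max_k\big(g_i-o_k-\eta\xi_k-\langle e_{ik},w\rangle\big)\Big\},\qquad F_i=\mathbb E\,\ell_i.\tag{3}$$
The stochastic gradient $\nabla\ell_i(w)$ is either zero or $-\nu\sqrt{T/K}\,e_{ik}$. We call $0$ or $k$, respectively, its *label*. A sample is *active* if $B=1$.

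**Lemma 3.** *For $T$ large enough in terms of $J,K,\eta,\nu,L$, these losses satisfy Assumptions 1 and 2. They are nonnegative, and $F_i(w)=0$ if $\langle e_{ik},w\rangle\ge g_i$ for all $k$. If $|\langle e_{ik},w\rangle|<\eta$ for some $k$, then*
$$F_i(w)\ge\nu\sqrt{K/T}\,(g_i-5\eta).$$

All true gradients have norm at most $\nu\sqrt{K/T}$. Our lower bounds therefore persist under any fixed positive bound on $\sup_w\|\nabla F_i(w)-\nabla F_j(w)\|$.

### 4.2 Hidden Directions

The gradients *visible* to a peer at time $t$ are those it has computed or received before choosing $w_i^t$. After a handshake, we count all its neighbors' pre-training gradients as visible. One of the peer's directions is *hidden* if it is orthogonal to every visible gradient.

**Lemma 4.** *Fix $T$, a dimension-free protocol, an instance of the form (3) satisfying Assumptions 1–3, and $\zeta>0$. Embed the instance in $\mathbb R^d$ and rotate it uniformly at random. With probability tending to one as $d\to\infty$, the following holds for all $i$ and $t\le T+1$: every direction $e$ hidden from peer $i$ at time $t$ satisfies $|\langle e,w_i^t\rangle|<\zeta$.*

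## 5 EVALUATION ON PARTICULAR NETWORKS

### 5.1 The Value of a Collaborative Round

For $\mathcal K_D$, an isolated peer has $\Lambda=D$. Thus $(D/\Lambda)^2$ is the optimal speedup with a handshake.

The Lovász number $\vartheta(G)$ is the minimum of $\max_i\langle c,y_i\rangle^{-2}$ over unit vectors $c,y_1,\dots,y_n$ with $y_i\perp y_j$ for distinct non-adjacent $i,j$. Let $\bar G$ be the complement of $G$. If $G$ is vertex-transitive, then $\vartheta(G)\vartheta(\bar G)=n$ [2, Theorem 8].

**Theorem 2 (common minimizer).** *For $\mathcal K=\mathcal K_D$ and every graph,*
$$\max\Big\{1,\ (1-\varphi)\frac n{\vartheta(G)}\Big\}\le\Big(\frac D\Lambda\Big)^2\le\varphi+(1-\varphi)\,\vartheta(\bar G).$$
*If $G$ is vertex-transitive, the right inequality is an equality. With $S=n/\vartheta(G)$, we then have*
$$R_T^{\rm hs}=\frac{(1+o(1))\,\nu D}{\sqrt{E+S\,(T-E)}}.$$

On such graphs, a pre-training round counts once and a collaborative round counts $S$ times. On a ring of five peers, $S=\sqrt5$.

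*Random graphs.* The experiments of [1] use Erdős–Rényi graphs. For fixed density in $(0,1)$, both $\vartheta(G)$ and $\vartheta(\bar G)$ are $\Theta(\sqrt n)$ with high probability [3]. The optimal speedup is therefore $\Theta(\varphi+(1-\varphi)\sqrt n)$, although each peer has $\Theta(n)$ neighbors.

*Choice of the self-weight.* Let $G$ be $\Delta$-regular, with $\Delta\ge1$ and least adjacency eigenvalue $-\tau$. Run unfiltered P3 with self-weight $\mu\in[\tau/(\Delta+\tau),1]$, and mix the pre-trained models once with the same weights. With the step sizes of Appendix A.6 and averaged iterates, it guarantees the speedup $\varphi+(1-\varphi)/\mu$.

If $G$ is vertex- and edge-transitive, then $\vartheta(G)=n\tau/(\Delta+\tau)$ [2, Theorem 9]. The choice $\mu=\tau/(\Delta+\tau)$ is then minimax optimal.

*Different minimizers.* For $\varphi=0$, replacing $\mathcal K_D$ by $\mathcal K_{D,r}$ increases $\Lambda$ by exactly $r$. Indeed, each term in (1) grows by at most $r$, with equality for $\theta_i=\theta+ra_{(i,2)}$.

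### 5.2 The Critical Pre-Training Step

Without a handshake, the contributions of the two phases need not add up.

**Theorem 3 (critical step).** *Let $G$ be complete, with $n\ge3$, and let $\mathcal K=\mathcal K_D$. Set $N=\max\{1,n(1-\varphi)\}$ and $\delta=\lceil\sqrt{n\ln n}\rceil/n$. Under Assumptions 1–3,*
$$(1-\delta)^{3/2}\frac{\nu D}{\sqrt N}\le\liminf_{T\to\infty}\sqrt T\,R_T^{\rm grad}\le\limsup_{T\to\infty}\sqrt T\,R_T^{\rm grad}\le\frac{\nu D}{\sqrt N}.$$
*The lower bound holds even if all peers have the same data distribution.*

Suppose that $cT/n$ rounds are left for collaboration, with $c>0$ fixed. As $n$ grows, the optimal speedup tends to $\max\{1,c\}$ without a handshake and to $1+c$ with one. Gradient exchange alone thus gives no leading-order gain once $E\ge T-T/n$. Taking $c=1$ shows that the factor $\sqrt2$ in Theorem 1 cannot be reduced.

The reason is that isolated peers discover different directions. Each ends pre-training with only a few directions missing, but together these gaps cover almost the whole problem. Filling them by broadcast costs nearly as much as starting again.

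## 6 RELATED WORK

The closest work is by Even, Massoulié and Scaman [4]. Their all-for-all algorithm mixes gradients taken at the senders' models, using a matrix $PP^\top$ with $P$ stochastic. Their lower bounds count similar agents and impose neither a graph nor a silent phase. If $PP^\top$ must be supported on $G$, each column of $P$ is supported on a clique. Their guaranteed speedup $n/\sum_{i,j}P_{ij}^2$ is then at most the clique number, by Cauchy–Schwarz. On dense random graphs with $E=0$ and a common minimizer, this leaves a gap between order $\log n$ and $n$, which Theorem 2 closes.

Other work on personalized learning [5–7] quantifies gains in terms of heterogeneity. When arbitrary vectors can be sent, decentralized methods reach the centralized statistical rate; see [8] for recent near-optimal bounds. In cooperative online learning, regret has been bounded through independence, clique-cover and domination numbers [9, 10]. Those models allow the losses to change adversarially, whereas ours are fixed.

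Woodworth et al. [11] show that, under intermittent communication, the better of accelerated minibatch and single-machine SGD is optimal up to logarithmic factors. Theorem 3 has a similar form. It concerns the leading constant, however, and it arises from the restriction on messages, since it fails once models can be exchanged.

Our tools have established origins. Sharing updates through a positive semidefinite matrix comes from multitask online learning [12, 13], and program (1) extends Lovász's orthonormal representations [2]. The hard losses combine the maximum-of-coordinates construction [14], random rotations [15] and rarely informative stochastic gradients [16]. To our knowledge, the two-phase characterization and the critical-step theorem are new.

## 7 CONCLUSION

For smooth convex losses and dimension-free protocols, we determined the asymptotic minimax loss of pre-training followed by a handshake and gradient exchange. Omitting the handshake costs at most a factor of two in gradient computations. Large complete graphs approach this factor at the critical step.

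The exact gradient-only constant for $E>0$ remains open in general. So does the case of exactly identical losses on general graphs. Our hard instances depend on $T$ and have high dimension, so low-dimensional or quadratic problems may allow larger gains.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Proof of Lemma 1

A family that is feasible for (1) has $Q_W(a)=\operatorname{tr}W$. Since a minimum is at most a weighted average, (2) gives $\Lambda\le\Lambda'$.

For the converse, let $f_\lambda$ denote the left side of (2). It is bilinear in $\lambda$ and the joint Gram matrix. By the minimax theorem, $\min_\lambda\max f_\lambda=n\Lambda$, where $\lambda$ ranges over a product of simplices and the maximum is over the feasible set of (1). By continuity, some strictly positive $\lambda$ has $\max f_\lambda\le n(\Lambda+\varepsilon)$. Fix this $\lambda$.

Let $\mathcal Z$ be the space of symmetric matrices supported on the diagonal and the linked pairs. For $Z\in\mathcal Z$, let $h(Z)$ be the supremum of $f_\lambda$ subject to Assumption 3 and to $\langle a_u,a_{u'}\rangle=(I+Z)_{uu'}$ on those entries.

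The function $h$ is concave and never equals $+\infty$. It is finite near zero, because $I+Z$ is then a Gram matrix. Hence it has a supergradient $W/2\in\mathcal Z$ at zero:
$$h(Z)\le h(0)+\tfrac12\operatorname{tr}(WZ).$$
Every family of vectors is feasible for its own $Z$, and then $\operatorname{tr}(WZ)=Q_W(a)-\operatorname{tr}W$. This proves (2) with $\Lambda'=\Lambda+\varepsilon$.

Finally, take $a_u=tx_ue$, where $x$ is any real vector and $e$ is a unit vector orthogonal to all $\theta_i$. Letting $t\to\infty$ in (2) gives $x^\top Wx\ge0$. □

### A.2 Proof of Lemma 2

The iterates are fixed linear combinations of earlier gradients, and $\mathbb E\|v_i^t\|^2\le\nu^2+L^2\mathbb E\|w_i^t-\theta_i\|^2$. By induction, the protocol is dimension-free.

Let $z^t$ be the value of $z$ before round $t$, and put $h^t=z^{t+1}-z^t$ and $\pi_u=c_s\lambda_u/\sqrt{\varphi_s}$. In sums over $t$ and $i$, the letter $u$ denotes the current slot of peer $i$.

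Expanding $Q_{\widetilde W}(z^t+h^t)$, using step 1 and summing over $t$ gives
$$\sum_{t,i}\pi_u\langle v_i^t,w_i^t\rangle=-\tfrac12Q_{\widetilde W}(z^{T+1})+\tfrac12\sum_tQ_{\widetilde W}(h^t).$$
Applying (2) with $a=-z^{T+1}$ gives
$$-\sum_{t,i}\pi_u\langle v_i^t,\theta_i\rangle\le n\Lambda'+\tfrac12Q_W(z^{T+1})-\tfrac12\operatorname{tr}W.$$

In both versions of the algorithm,
$$\widetilde W\succeq W,\qquad\kappa^2\operatorname{tr}\widetilde W=\operatorname{tr}W,\qquad\kappa^2\|\widetilde W\|\le\|W\|.$$
For the first relation, note that $2W^0-W$ is obtained from $W$ by negating the rows and columns of phase 1. Adding the two earlier displays therefore yields
$$\sum_{t,i}\pi_u\langle v_i^t,w_i^t-\theta_i\rangle\le n\Lambda'-\tfrac12\operatorname{tr}W+\tfrac12\sum_tQ_{\widetilde W}(h^t).\tag{4}$$

Let $X_{(i,s)}$ be the average of $\mathbb E[F_i(w_i^t)-F_i(\theta_i)]$ over phase $s$. By unbiasedness and convexity, the expected left side of (4) is at least $(\kappa\sqrt T/\nu)\sum_u\lambda_uX_u$.

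Independence of the gradients gives
$$\mathbb E\,Q_{\widetilde W}(h^t)\le c_s^2\sum_i\Big(\nu^2\widetilde W_{uu}+\|\widetilde W\|\,\mathbb E\|\nabla F_i(w_i^t)\|^2\Big).$$
Smoothness gives $\|\nabla F_i(w)\|^2\le2L(F_i(w)-F_i(\theta_i))$. Summing over $t$,
$$\sum_t\mathbb E\,Q_{\widetilde W}(h^t)\le\operatorname{tr}W+\frac{2L\|W\|}{\nu^2}\sum_uX_u.$$
Substituting in (4), we obtain
$$\Big(\kappa\sqrt T-\frac{L\|W\|}{\nu\min_u\lambda_u}\Big)\frac1n\sum_u\lambda_uX_u\le\nu\Lambda'.$$
By Jensen's inequality, the excess loss is at most $\frac1n\sum_u\lambda_uX_u$. □

### A.3 Proof of Lemma 3

Each sample loss is convex, nonnegative and Lipschitz. At any fixed $w$, the maximum in (3) is almost surely attained by a single term. Dominated convergence gives $\nabla F_i=\mathbb E\nabla\ell_i$. Also, $\mathbb E\|\nabla\ell_i\|^2\le\nu^2$.

The label of an active sample is a function of the vector $(\langle e_{ik},w\rangle+\eta\xi_k)_k$. Its laws at $w$ and $w'$ have total variation distance at most
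$$\frac1\eta\sum_k|\langle e_{ik},w-w'\rangle|\le\frac{\sqrt J}{\eta}\|w-w'\|.$$
Thus $\nabla F_i$ is Lipschitz with constant $2\nu\sqrt{KJ/T}/\eta$, which is at most $L$ for large $T$.

If $\langle e_{ik},w\rangle\ge g_i$ for all $k$, no term of (3) is positive. If $|\langle e_{ik},w\rangle|<\eta$, the $k$th term exceeds $g_i-5\eta$. Taking expectations proves the remaining claims. □

### A.4 Proof of Lemma 4

Let $O$ be the rotation. Fix the seed, a table of labels $x\in\{0,\dots,J\}^{n\times T}$, a peer $i$ and a time $t$. Let $w(x,O)$ be the model that the peer would choose if all gradients had the labels in $x$.

Let $Y$ be the span of the unrotated directions visible under $x$. Then $w(x,O)$ depends on $O$ only through its restriction to $Y$. Given this restriction, for any unit vector $e\perp Y$, the vector $Oe$ is uniform on the unit sphere of a space of dimension at least $d-nT$. Chebyshev's inequality gives, for every $R$,
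$$\Pr\big(\|w(x,O)\|\le R,\ |\langle Oe,w(x,O)\rangle|\ge\zeta\big)\le\frac{R^2}{\zeta^2(d-nT)}.$$

Take a union bound over all tables, peers, times and hidden directions, and average over the seed. The number of these choices does not depend on $d$. The actual run follows one of the tables, however its labels depend on $O$.

Since the protocol is dimension-free, some actual model has norm above $R$ with probability at most $C/R^2$, where $C$ does not depend on $d$. Let $d\to\infty$ and then $R\to\infty$. □

### A.5 Proof of Theorem 1

The upper bounds follow from Lemmas 1 and 2. When $\varphi=0$, the version with $\kappa=1$ is itself gradient-only. Since $R_T^{\rm grad}\ge R_T^{\rm hs}$, it remains to prove the lower bound for handshake protocols.

**The instance.** Take an optimal family in (1). After changing signs if necessary, all $\langle a_{(i,s)},\theta_i\rangle$ are nonnegative. Fix $\varepsilon\in(0,1/2)$ and put $J_s=\lceil(1+\varepsilon)\varphi_sK\rceil$. Choose $K$ large enough that
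$$J_s\le(1+2\varepsilon)\varphi_sK\quad\text{for each }s,\qquad\sum_s\frac n{\varepsilon^2\varphi_sK}\le\varepsilon.$$

For each slot $u=(i,s)$, introduce new orthonormal vectors $f_{u1},\dots,f_{uJ_s}$, orthogonal to everything else. Let $\bar f_u$ be their mean, and set
$$e_{uk}=\frac{a_u}{\sqrt{J_s}}+f_{uk}-\bar f_u.$$
These vectors are orthonormal within a slot and orthogonal across linked slots.

Peer $i$ receives the directions of its slots, so that $J=\sum_sJ_s$. Those of $(i,1)$ have offset $0$, and those of $(i,2)$ have offset $3\eta$. Its margin is
$$g_i=\min_s\frac{\langle a_{(i,s)},\theta_i\rangle}{\sqrt{J_s}}.$$
By Lemma 3, $\theta_i$ minimizes $F_i$, and the instance is valid for all large $T$. Moreover,
$$\frac1n\sum_ig_i\ge\frac{\Lambda}{\sqrt{(1+2\varepsilon)K}}.$$

**A good event.** The number of active samples of a peer in phase $s$ is binomial with mean $\varphi_sK$. By Chebyshev's inequality, with probability at least $1-\varepsilon$ it is less than $J_s$ for every slot.

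Fix a protocol and rotate the instance. For large $d$, the conclusion of Lemma 4 with $\zeta=\eta$ holds with probability at least $1-\varepsilon$. Assume that both events occur.

**Pre-training.** In this phase, every direction that a peer has not yet obtained is hidden from it. Some direction of $(i,1)$ is therefore always hidden, and its term in (3) exceeds $g_i-2\eta$. The term of any hidden direction of $(i,2)$ is less than $g_i-2\eta$. By induction, peer $i$ obtains no direction of $(i,2)$ during pre-training.

**Collaboration.** Peer $i$ has fewer than $J_2$ active samples in this phase. Some direction of $(i,2)$ is thus never returned by its own samples. This direction is orthogonal to the peer's other directions and to all its neighbors' directions, in both phases. It is therefore hidden at time $T+1$.

**Conclusion.** Lemma 3 applies to every output on the good event, and the losses are nonnegative elsewhere. Averaged over rotations, and hence for some rotation, the excess loss is at least
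$$\frac{(1-2\varepsilon)\nu}{\sqrt T}\Big(\frac{\Lambda}{\sqrt{1+2\varepsilon}}-5\eta\sqrt K\Big).$$
Multiply by $\sqrt T$, and let $T\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. □

### A.6 Proof of Theorem 2

Write $b_i=a_{(i,1)}$ and $a_i=a_{(i,2)}$, and put $S=\vartheta(\bar G)$ and $N=\varphi+(1-\varphi)S$.

**Right inequality.** By the definition of $S$, after changing signs, there are unit vectors $p_i$ and $c$ with $p_i\perp p_j$ on the edges of $G$ and $\langle p_i,c\rangle\ge S^{-1/2}$. Let $b$ be a unit vector orthogonal to all of them. The family
$$b_i=b,\qquad a_i=p_i,\qquad\theta=\frac D{\sqrt N}\Big(\sqrt\varphi\,b+\sqrt{(1-\varphi)S}\,c\Big)$$
is feasible for (1) and shows that $\Lambda\ge D/\sqrt N$.

**Left inequality.** In a feasible family, the $i$th minimum in (1) is at most $\langle\sqrt\varphi\,b_i+\sqrt{1-\varphi}\,a_i,\theta\rangle\le D$. Thus $\Lambda\le D$.

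Next, take vectors $y_i,c'$ attaining $\vartheta(G)$, and set
$$M_{ij}=\frac{\langle y_i,y_j\rangle}{n\langle y_i,c'\rangle\langle y_j,c'\rangle}.$$
This matrix is supported on the diagonal and the edges, and $M_{ii}\le\vartheta(G)/n$. Projecting onto $c'$ shows that $M\succeq\mathbf 1\mathbf 1^\top/n$. A feasible family therefore satisfies
$$\Big\|\sum_ia_i\Big\|^2\le n\sum_{i,j}M_{ij}\langle a_i,a_j\rangle=n\operatorname{tr}M\le n\,\vartheta(G).$$
Keeping only phase 2 in (1) gives $\Lambda\le D\sqrt{\vartheta(G)/(n(1-\varphi))}$.

**Equality.** Let $G$ be vertex-transitive, so that $M_{ii}\le1/S$. For $x\in\mathbb R^n$, put $q_i=x_ip_i/\langle p_i,c\rangle$. Since $\langle q_i,c\rangle=x_i$ and $M\succeq0$,
$$x^\top Mx\le\sum_{i,j}M_{ij}\langle q_i,q_j\rangle=\sum_iM_{ii}\|q_i\|^2\le\|x\|^2.$$
We have shown that
$$\mathbf 1\mathbf 1^\top/n\preceq M\preceq I,\qquad\operatorname{tr}M\le n/S.\tag{5}$$

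Set $\alpha=DN^{-3/2}$, $\lambda_{(i,1)}=\varphi/N$, $\lambda_{(i,2)}=(1-\varphi)S/N$, and
$$W=\alpha\begin{pmatrix}\varphi I&S\sqrt{\varphi(1-\varphi)}\,M\\ S\sqrt{\varphi(1-\varphi)}\,M&S^2(1-\varphi)M\end{pmatrix}.$$
For arbitrary vectors $a_i,b_i$, let $x_i=\sqrt\varphi\,b_i+S\sqrt{1-\varphi}\,a_i$. By (5),
$$Q_W(a)\ge\alpha\sum_{i,j}M_{ij}\langle x_i,x_j\rangle\ge\frac\alpha n\Big\|\sum_ix_i\Big\|^2,\qquad\operatorname{tr}W\le\frac{nD}{\sqrt N}.$$
In particular, $W\succeq0$. The left side of (2) equals
$$\frac1N\Big\langle\sum_ix_i,\theta\Big\rangle\le\frac\alpha{2n}\Big\|\sum_ix_i\Big\|^2+\frac{nD}{2\sqrt N}\le\frac{nD}{\sqrt N}+\frac{Q_W(a)-\operatorname{tr}W}2.$$
Hence $(\lambda,W)$ is a certificate of value $D/\sqrt N$. Lemma 1 gives $\Lambda\le D/\sqrt N$, and Theorem 1 gives the formula for $R_T^{\rm hs}$. □

This certificate uses only (5) and the support of $M$. On a $\Delta$-regular graph with adjacency matrix $A$, these conditions hold for $M=\mu I+(1-\mu)A/\Delta$ and $S=1/\mu$ whenever $\tau/(\Delta+\tau)\le\mu\le1$. Weighted P3 then runs local SGD with step $\gamma=D/(\nu\sqrt{NT})$, applies $M$ to the pre-trained models, and runs unfiltered P3 with step $\gamma/\mu$. This proves the claim in Section 5.1.

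### A.7 Proof of Theorem 3

For the upper bound, peers either run local SGD throughout, or discard pre-training and run the algorithm for $\varphi=0$ during $T-E$ rounds. By Theorems 1 and 2, the respective losses are at most $(1+o(1))\nu D/\sqrt T$ and $(1+o(1))\nu D/\sqrt{n(T-E)}$.

**The instance.** Let $m=\delta n$, so that $2\le m<n$. Fix $\varepsilon\in(0,1/4)$ and a large integer $J$, and define $K$ by
$$(1+\varepsilon)NK=(1-\delta)J.$$
Give all peers the same loss (3), with directions $e_1,\dots,e_J$, zero offsets and margin $D/\sqrt J$. The vector $\theta=DJ^{-1/2}\sum_ke_k$ is a minimizer of norm $D$.

Define a set $A_i\subseteq\{1,\dots,J\}$ for each peer, starting from the empty set. At each active pre-training sample, add the index outside $A_i$ with the smallest $\xi_k$, if any remains. These sets depend only on the samples. Given all the variables $B$, they are independent uniform subsets of prescribed sizes.

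**Four good events.** We arrange that each of the following has probability at least $1-\varepsilon$.

1. Each peer has fewer than $(1-\delta)J$ active samples during pre-training. The whole network also has fewer than $(1-\delta)J$ during collaboration.
2. Whenever event 1 holds, every set $I$ of $m$ peers satisfies $\big|\bigcap_{i\in I}A_i\big|<\delta J$.
3. In every sample, $\eta|\xi_k-\xi_{k'}|>2\zeta$ for all $k\ne k'$.
4. The conclusion of Lemma 4 holds with tolerance $\zeta$.

The counts in event 1 are binomial with means at most $NK$. Chebyshev's inequality therefore gives event 1 for large $J$, uniformly in $T$.

For event 2, condition on values of $B$ satisfying event 1. The size of the intersection has mean at most
$$(1-\delta)^mJ\le e^{-m^2/n}J\le J/n.$$
Its membership indicators have nonpositive pairwise covariances, so its variance is at most $J$. Since $\delta\ge2/n$, a fixed $I$ fails with probability at most $n^2/J$. A union bound gives event 2 for large $J$.

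Now fix $\eta$ and take $T$ large enough for Lemma 3. Choose $\zeta\le\eta$ small enough for event 3. Given a protocol, rotate the instance in a dimension large enough for event 4. Assume that all four events occur.

**Pre-training.** We claim that every nonzero label obtained by peer $i$ in this phase lies in $A_i$. Suppose that this holds before an active sample. All directions outside the current $A_i$ are then hidden. By events 3 and 4, the largest of their terms in (3) is the one with the smallest $\xi_k$. The new label is therefore zero, already in $A_i$, or the index being added. The claim follows by induction.

**Collaboration.** Let $P$ be the set of nonzero labels broadcast in this phase. Event 1 gives $|P|<(1-\delta)J$. Every direction outside $A_i\cup P$ is still hidden from peer $i$ at the end.

If $m$ peers, forming a set $I$, all had no hidden direction, then
$$\{1,\dots,J\}=P\cup\bigcap_{i\in I}A_i.$$
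By events 1 and 2, the right side has fewer than $J$ elements. Hence at least $(1-\delta)n$ peers end with a hidden direction.

**Conclusion.** By Lemma 3, for some rotation the excess loss is at least
$$\frac{(1-4\varepsilon)(1-\delta)\,\nu}{\sqrt T}\left(D\sqrt{\frac{1-\delta}{(1+\varepsilon)N}}-5\eta\sqrt K\right).$$
Multiply by $\sqrt T$, and let $T\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. □
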